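# Exact Decision Tree Splits from Noisy Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sublinear-space streaming algorithms for decision tree splits return an approximately optimal split. We ask how much memory an *exactly* optimal split requires when the labels contain a little randomness. An adversary chooses $m$ labeled observations and their order, and each label is then resampled with probability $\sigma$. For the mean squared error, the misclassification rate, and the Gini impurity, we determine the space complexity up to polylogarithmic factors for every number of passes and every $1/m\le\sigma\le1/2$. It is $m$ for one pass, $(m^2/\sigma)^{1/3}$ for two passes, and $1+\sqrt{m/\sigma}/p$ for $p\ge3$ passes. The algorithms need no assumption on the observations or on the underlying relation between observations and labels.

## 1 Introduction

A decision tree is grown by repeating one step: choose the threshold that best separates the labels at a node [5]. Pham, Ta, and Vu [15] studied this step for data streams that need not be i.i.d. Their approximation algorithms use little space. Their exact algorithm keeps counters for every distinct observation, which can take linear space.

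In the worst case this cannot be avoided with few passes, because many distant thresholds can be almost tied. Such ties are delicate, and a few random labels should break them. This leads to our question: *does label noise make the exact split cheaper, and by how much?*

**Compute the exact optimal split.** The stream consists of points $(x_1,y_1),\dots,(x_m,y_m)$, with observations $x_i\in[N]$ and labels $y_i\in\mathcal Y=\{0,1/M,\dots,1\}$. For classification, $M=1$. A split $j\in[N]$ separates the points with $x_i\le j$ from the others. Its loss $L(j)$ is one of the three losses of [15]:

- the mean squared error when each side predicts its mean label;
- the misclassification rate when each side predicts its majority label;
- the Gini impurity of the two sides, weighted by their sizes.

The task is to output a minimizer of $L$.

**Noisy streams.** Let $1/m\le\sigma\le1/2$. In a *$\sigma$-noisy stream*, an adversary first fixes a clean stream, including its order. Each label is then independently replaced, with probability $\sigma$, by a uniform element of $\mathcal Y$. The noise is drawn once, so every pass reads the same stream. The loss refers to the labels actually read. Algorithms know $m,N,M,\sigma$.

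Upper bounds in this model also apply to mixtures of such streams. For example, they cover independent binary labels with $\mathbb P(y_i=1)\in[\sigma/2,1-\sigma/2]$, however these probabilities vary with the observations and with time.

Throughout, $\delta\in(0,1/2)$ is a failure probability, and $\tilde O$ hides factors polynomial in $\log(mNM/\delta)$.

**Theorem 1 (Main Result 1).** *For each of the three losses there are algorithms that always output an optimal split and that, on every $\sigma$-noisy stream, meet the following bounds with probability at least $1-\delta$.*

1. *A deterministic 2-pass algorithm uses $\tilde O((m^2/\sigma)^{1/3})$ space.*
2. *A randomized 3-pass algorithm uses $\tilde O(\sqrt{m/\sigma})$ space.*
3. *For every $p\ge3$, an algorithm uses at most $p$ passes and $\tilde O(1+\sqrt{m/\sigma}/p)$ space.*

Aborting a run that exceeds its bounds gives worst-case resource bounds with failure probability $\delta$. Our second result shows that all three bounds are tight, and that noise does not help in one pass.

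**Theorem 2 (Main Result 2).** *Let $N=m$ be sufficiently large, and fix any of the three losses. Suppose that a $p$-pass algorithm with $s$ bits of memory outputs an optimal split with probability at least $2/3$ on every $\sigma$-noisy stream. The probability is over the noise and the algorithm's coins.*

1. *If $p=1$, then $s=\Omega(m/\log m)$.*
2. *If $p=2$, then $s=\Omega((m^2/\sigma)^{1/3}/\log m)$.*
3. *For every $p$, we have $s=\Omega(\sqrt{m/\sigma}/(p\log m))$.*

| Passes | Space, up to polylogarithmic factors | For constant $\sigma$ | Upper bound | Lower bound |
|---|---|---|---|---|
| $1$ | $m$ | $m$ | [15] | Theorem 2 (1) |
| $2$ | $(m^2/\sigma)^{1/3}$ | $m^{2/3}$ | Theorem 1 (1) | Theorem 2 (2) |
| $p\ge3$ | $1+\sqrt{m/\sigma}/p$ | $1+\sqrt m/p$ | Theorem 1 (2), (3) | Theorem 2 (3) |

*Figure 1: The space needed for an exactly optimal split, under each of the three losses.*

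**Extending to multiple attributes and deeper trees.** Suppose there are $d$ attributes and we want a tree of depth $H$. The points reaching a node form one of at most $(2dN+1)^H$ substreams, all fixed before the noise is drawn. We can therefore divide $\delta$ by $d(2dN+1)^H$, run Theorem 1 (2) for every attribute and node, and take a union bound. Nodes with fewer than $1/\sigma$ points are simply stored. This grows a greedy tree with exactly optimal splits in $3H$ passes. The space is $d\cdot\mathrm{poly}(H,\log d)\cdot\tilde O(\sqrt{m/\sigma})$ per node of the current depth.

**Related work and comparison to our results.** Domingos and Hulten [7] select splits statistically from an i.i.d. stream. For arbitrary streams, Pham, Ta, and Vu [15] give additive and multiplicative approximations. Ta and Vu [18] obtain additive error $\epsilon$ in one pass and $\tilde O(1/\epsilon)$ space for the squared error and the Gini impurity, and prove matching one-pass lower bounds for all three losses. These guarantees imply exactness only once the space is at least linear. For constant $\sigma$, the memory that previously guaranteed error about $m^{-1/2}$ gives error zero in three passes. Our one-pass lower bound adapts the reduction from INDEX in [18] so that it survives noise.

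The systems CLOUDS [1], BOAT [8], and SPIES [10] discard thresholds using a coarse summary and then rescan the data. Munro and Paterson [13] use a similar plan for selection. Our 2-pass algorithm follows this plan, and our contribution there is its tight analysis. For constant $\sigma$, a second round of the same pruning suggests space $m^{4/7}$. Reaching $\sqrt m$ in three passes takes a different algorithm.

The closest probabilistic result we know is due to Odlyzko [14]: finding the maximum of a simple symmetric random walk with certainty takes $\Theta(\sqrt m)$ queries on average. Here the walk has an unknown adversarial drift, the objective may be nonlinear, and the resources are memory and passes. The noise model follows smoothed analysis [17], and Lemma 5 is in the spirit of isolation lemmas [4, 12]. We also use the sampling principle, familiar from Clarkson [6], that few elements beat the best element of a sample. The 2-pass lower bound hides a pointer in a set intersection, an idea of Assadi, Chen, and Khanna [2], and uses conditional information as in [3].

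**Preliminaries and notation.** Define the *rank* and the *label vector* of a split by
$$r(j)=|\{i:x_i\le j\}|,\qquad P_j=\sum_{i:\,x_i\le j}(y_i,\,1-y_i).$$
Distances in the plane are in the $\ell_\infty$ norm, so
$$\|P_j-P_{j'}\|\le|r(j)-r(j')|.\tag{1}$$

Let $T=(T_1,T_2)=P_N$. Let $\mathcal X$ be the set of points of $[0,T_1]\times[0,T_2]$ whose coordinates are multiples of $1/M$. Put
$$F(P)=\Phi(P)+\Phi(T-P),$$
where $\Phi(a,b)=\min\{a,b\}$ for misclassification, and $\Phi(a,b)=ab/(a+b)$ with $\Phi(0,0)=0$ otherwise. Then $mL(j)$ equals $F(P_j)$ for misclassification, $2F(P_j)$ for Gini, and $F(P_j)+\sum_i(y_i^2-y_i)$ for squared error. So in every case we minimize $F(P_j)$. Both choices of $\Phi$ are concave and positively homogeneous.

A *level* is a value $\lambda$ of $F$ on $\mathcal X$. Define
$$G_\lambda=\{P\in\mathcal X:F(P)<\lambda\},\qquad \operatorname{gap}_\lambda(j)=\operatorname{dist}(P_j,G_\lambda),$$
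where the distance to the empty set is infinite. At level $\lambda$, a split $j$ is *$g$-near* if $\operatorname{gap}_\lambda(j)\le g$. It is *$g$-deep* if every point of $\mathcal X$ within distance $g$ of $P_j$ belongs to $G_\lambda$. In particular, a deep split has $F(P_j)<\lambda$.

Once $T$ is known, distances to $G_\lambda$ can be computed by enumeration in $\tilde O(1)$ extra space. We do not optimize running time, which is polynomial in $m,N,M$.

**Theorem 3 (Greenwald and Khanna [9]).** *Given $e>0$ and a stream of at most $n$ elements of $[N]$, a deterministic one-pass algorithm with $\tilde O(1+n/e)$ bits estimates, for every $j$, the number of elements at most $j$ within additive error $e$.*

By clipping and taking running maxima, we may assume that the estimates lie in $[0,n]$ and are nondecreasing. To summarize labeled points, insert $My_i$ copies of $x_i$ into one instance and $M(1-y_i)$ copies into another, with error parameter $Me$. For at most $n$ points, this estimates all label vectors within distance $e$ in $\tilde O(1+n/e)$ bits. We call it an *$e$-summary*.

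**Paper organization.** Section 2 bounds how the nearly optimal splits can be spread out, and then proves Theorem 1. Section 3 proves Theorem 2. Appendix A contains the proofs of Lemmas 4 and 6.

## 2 Compute the Exact Optimal Split in Noisy Data Streams

### 2.1 Nearly optimal splits

We first describe the shape of $G_\lambda$. Let $G^+$ and $G^-$ consist of its points $(a,b)$ with $aT_2\ge bT_1$ and $aT_2\le bT_1$, respectively. Define
$$U^\pm=\{P\pm(u,-v):P\in G^\pm,\ u,v\ge0\}.$$

**Lemma 4.** *We have $G_\lambda=\mathcal X\cap(U^+\cup U^-)$.*

For a sufficiently large constant $C$ and integers $g\ge1$, set
$$\kappa=\lceil C\ln(mNM/\delta)\rceil,\qquad w(g)=g^2\lceil10^4\kappa/\sigma\rceil .$$
Disjoint sets $J_0,J_1,\ldots\subseteq[N]$ are *$g$-separated* if $r(j')-r(j)\ge w(g)$ whenever $j\in J_b$, $j'\in J_{b'}$, and $b'\ge b+2$.

The noise in $w(g)$ labels is much larger than $g$. The next lemma deduces that the splits cannot approach a level in many separate places without also crossing it.

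**Lemma 5.** *Fix integers $g,h\ge1$ and $g$-separated sets $J_b$ chosen independently of the noise. With probability at least $1-8(mM+1)^3e^{-\kappa}$, the following holds at every level:*
$$\sum_b\min\bigl\{h,\ |\{j\in J_b:j\text{ is $g$-near}\}|\bigr\}\ \le\ 16\,\Bigl|\Bigl\{j\in\bigcup_bJ_b:j\text{ is $g$-deep}\Bigr\}\Bigr|+48h\kappa .$$
*For $h=1$, this says in particular that if no split in the sets is $g$-deep, then at most $48\kappa$ of the sets contain a $g$-near split.*

*Proof.* The pair $(T,\lambda)$ has at most $(mM+1)^3$ possible values. Fix one of them, without conditioning on it, so that $U^+$ is a fixed set. Keep only the nonempty sets $J_b$ with $b$ of one parity, and renumber them $J_1,J_2,\dots$. With $\mathbf e=(1,-1)$, let
$$X_b=\tfrac1h\min\{h,|\{j\in J_b:P_j+g\mathbf e\in U^+\}|\},\qquad Y_b=\tfrac1h\min\{h,|\{j\in J_b:P_j-g\mathbf e\in U^+\}|\}.$$
Both are determined by the labels of the points with $x_i\le\max J_b$. For $b\ge2$, let $\mu_b$ and $\nu_b$ be their expectations given the labels of the points with $x_i\le\max J_{b-1}$. We claim that
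$$\mu_b\le2\nu_b+2e^{-2\kappa}.\tag{2}$$

Put $\theta=\lceil M/2\rceil/M\ge1/2$. The pairs $\{y,y+\theta\}$ with $y\in\mathcal Y$ and $y<\theta$ are disjoint subsets of $\mathcal Y$ that cover at least half of it. At least $w(g)$ points satisfy $\max J_{b-1}<x_i\le\min J_b$. Call such a point a *coin* if its label was resampled into one of the pairs. This happens independently with probability at least $\sigma/2$. By the Chernoff bound, the number $n$ of coins is at least $2500g^2\kappa$, except with probability $e^{-2\kappa}$.

Condition on such a set of coins, on the pair of each coin, and on all other labels. For each $j\in J_b$, the vector $P_j$ is now a constant plus $\theta Z\mathbf e$, for a common $Z\sim\mathrm{Bin}(n,1/2)$. Substituting an arbitrary integer for $Z$ in the formula for $Y_b$ defines a nondecreasing function $\psi:\mathbb Z\to[0,1]$. We have $Y_b=\psi(Z)$, and $X_b\le\psi(Z+4g)$ because $4g\theta\ge2g$.

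For $0\le z\le n/2+\sqrt{n\kappa}+4g$,
$$\frac{\mathbb P(Z=z+1)}{\mathbb P(Z=z)}=\frac{n-z}{z+1}\ge1-4\sqrt{\frac\kappa n}-\frac{16g+2}{n}\ge1-\frac1{8g}.$$
Multiplying $4g$ such ratios gives $\mathbb P(Z=z)\le2\,\mathbb P(Z=z+4g)$ for $z\le n/2+\sqrt{n\kappa}$. Larger values of $Z$ have total probability at most $e^{-2\kappa}$ by Hoeffding's inequality. Hence $\mathbb E\psi(Z+4g)\le2\,\mathbb E\psi(Z)+e^{-2\kappa}$, which proves (2).

A random variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. By successive conditioning, both $\exp\sum_{b\ge2}(X_b-2\mu_b)$ and $\exp\sum_{b\ge2}(\nu_b/2-Y_b)$ have expectation at most 1. By Markov's inequality, except with probability $2e^{-\kappa}$,
$$\sum_{b\ge2}X_b\le2\sum_{b\ge2}\mu_b+\kappa,\qquad\sum_{b\ge2}\nu_b\le2\sum_{b\ge2}Y_b+2\kappa .$$
Combining these with (2), $2Ne^{-2\kappa}\le1$, and $X_1\le1$ gives
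$$\sum_bX_b\le8\sum_bY_b+12\kappa.\tag{3}$$

The same argument applies to the other parity, and to $U^-$ with $-\mathbf e$ in place of $\mathbf e$. Take a union bound over these four choices and all pairs $(T,\lambda)$.

Now consider the realized $T$ and any level. A $g$-near split has $P_j+g\mathbf e\in U^+$ or $P_j-g\mathbf e\in U^-$. A split with $P_j-g\mathbf e\in U^+$ or $P_j+g\mathbf e\in U^-$ is $g$-deep, by Lemma 4. Adding the four versions of (3) and multiplying by $h$ completes the proof. ∎

Each algorithm below needs Lemma 5 for only polynomially many choices of $g$, $h$, and sets. For large $C$, these applications all succeed with probability at least $1-\delta/2$. We assume this when bounding space and passes.

### 2.2 Algorithms

**Buckets.** The first two algorithms end with the same kind of pass. They hold an implicit description of a set of *alive* splits, which may shrink during the pass. An arriving point adds $(y_i,1-y_i)$ to the bucket of the smallest alive $j\ge x_i$. When a split dies, its bucket is merged into that of the next alive split. In either case, the contribution is dropped if no such split exists.

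At the end, each alive $P_j$ is exactly the sum of the buckets up to $j$. Only nonempty buckets are stored.

**Two passes.** The first pass finds a level that some split is certain to attain. The second pass examines every split that might do better.

> **Algorithm 1: A 2-pass algorithm for the exact split.** Let $\ell=\lceil(\sigma m)^{1/3}\rceil$.
>
> 1. **Pass 1.** Compute $T$ and an $\ell$-summary with estimates $\tilde P_j$.
> 2. Let $\lambda=\min_j\max\{F(P):P\in\mathcal X,\ \|P-\tilde P_j\|\le\ell\}$, attained at $j_0$.
> 3. Declare alive $j_0$ and every $j$ with $\operatorname{dist}(\tilde P_j,G_\lambda)\le\ell$.
> 4. **Pass 2.** Fill the buckets and return the best alive split.

*Proof of Theorem 1 (1).* We have $F(P_{j_0})\le\lambda$, and every split with $F(P_j)<\lambda$ is alive. The output is therefore optimal.

No split $j$ is $2\ell$-deep, since its maximum in Step 2 would then be less than $\lambda$. Every alive split other than $j_0$ is $2\ell$-near. Apply Lemma 5 with $g=2\ell$, $h=1$, and $J_b=\{j:\lfloor r(j)/w(2\ell)\rfloor=b\}$. It shows that the alive splits have at most $48\kappa w(2\ell)+1$ distinct ranks. Different nonempty buckets have different ranks. The space is therefore $\tilde O(m/\ell+\ell^2/\sigma)=\tilde O((m^2/\sigma)^{1/3})$. ∎

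**Three passes.** A split with gap $g$ can be discarded using a summary with error $g/8$. By Lemma 5, such precision should be needed on only about $g^2/\sigma$ points, where it costs about $g/\sigma$ space. This suggests four steps: sample some splits, evaluate them, build finer summaries around the good ones, and evaluate the survivors. We fit these steps into three passes by starting computations in the middle of one pass and finishing them at the same position of the next.

Let $\ell$ be the power of two in $[\sqrt{\sigma m},2\sqrt{\sigma m})$. The *scales* are $g=1,2,4,\dots,4\ell$. The first pass applies Theorem 3 to the observations alone, obtaining a nondecreasing $\tilde r$ with $|\tilde r-r|\le\ell$.

The *$g$-blocks* are the maximal intervals of $[N]$ on which $\lfloor\tilde r(j)/(w(g)+2\ell)\rfloor$ is constant, indexed by that constant. They do not depend on the noise, they are $g$-separated, and there are $O(m/\ell)$ of them. Each $g$-block $B$ satisfies
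$$r(\max B)-r(\min B)\le w(g)+4\ell.\tag{4}$$
A *local summary* of $B$ is a $(g/8)$-summary of the points with $x_i\in B\setminus\{\min B\}$. By (4), it takes $\tilde O(g/\sigma+\ell)=\tilde O(\ell/\sigma)$ space. Blocks of different scales are treated as different objects. "Time $t$" means just after reading point $t$.

> **Algorithm 2: A 3-pass algorithm for the exact split.**
>
> 1. **Pass 1.** Compute $T$, $\tilde r$, and an $\ell$-summary $\tilde P$. Make index 1 a *probe*, and make every other index a probe independently with probability $\min\{1,\kappa/\ell\}$. For each probe $i$, store $x_i$ and count the contribution of points $i+1,\dots,m$ to $P_{x_i}$.
> 2. **Pass 2.** Compute $P_{\min B}$ for every block. For each probe $i$, add the contribution of points $1,\dots,i$, so that $P_{x_i}$ is known at time $i$. At time $t$:
>    - Let $\lambda_t$ be the minimum of $F(P_{x_i})$ over probes $i\le t$.
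>    - Call a $g$-block *active* if it contains $x_i$ for some probe $i\le t$ with $\operatorname{gap}_{\lambda_t}(x_i)\le g$.
>    - Start an empty local summary for each block that has just become active, and feed it the subsequent points. Discard the summaries of inactive blocks.
> 3. Let $\lambda=\lambda_m$. For each block $B$ that is active at the end, let $t_B$ be the starting time of its current summary. Declare alive every $j$ with $\operatorname{dist}(\tilde P_j,G_\lambda)\le\ell$.
> 4. **Pass 3.** Fill the buckets. Continue each remaining local summary until time $t_B$, when it is *complete*. Together with $P_{\min B}$, it then gives estimates $\tilde P^B_j$ for $j\in B$. At that time, kill every $j\in B$ with $\operatorname{dist}(\tilde P^B_j,G_\lambda)>g/8$, where $g$ is the scale of $B$.
> 5. Return the best split among the alive splits and the probe values.

*Proof of Theorem 1 (2).* A complete summary has been offered each point exactly once, so $\|\tilde P^B_j-P_j\|\le g/8$. Hence every split with $F(P_j)<\lambda$ is alive throughout. If there is no such split, the best probe value is optimal. This proves correctness.

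*Sampling.* Fix the labels. Consider the index sets
$$\{i:F(P_{x_i})<\lambda'\}\qquad\text{and}\qquad\{i\le t:x_i\in B,\ \operatorname{gap}_{\lambda'}(x_i)\le g\},\tag{5}$$
where $\lambda'\in\{F(P_{x_1}),\dots,F(P_{x_m})\}$, $t\in[m]$, $g$ is a scale, and $B$ is a $g$-block. There are polynomially many such sets. A set of size at least $\ell$ contains no probe with probability at most $e^{-\kappa}$. So, with probability at least $1-\delta/2$, there are $O(\kappa m/\ell)$ probes and every set in (5) without a probe has fewer than $\ell$ elements. Assume this.

*Local summaries.* For each $t$ and $g$, apply Lemma 5 with $h=1$ to the values of the probes $i\le t$, grouped by $g$-block. These sets are independent of the noise, and none of their elements is deep at level $\lambda_t$. Thus at most $48\kappa$ blocks of each scale are active at any time. The local summaries take $\tilde O(\ell/\sigma)$ space in total.

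*Buckets.* Fix a time $t$ of the third pass, after any kills at that time, and measure gaps at level $\lambda$. For a nonempty bucket $j$, let $x=x(j)\le j$ be the largest observation in it. The intervals $[x(j),j]$ are pairwise disjoint. If $\operatorname{gap}(x)\le4\ell$, let $g$ be the smallest scale with $\operatorname{gap}(x)\le g$, and let $B$ be the $g$-block containing $x$. We count the buckets in three cases.

- **Case 1: $\operatorname{gap}(x)>4\ell$.** Since $j$ is alive, $\operatorname{gap}(j)\le2\ell$. By (1), $r(j)-r(x)>2\ell$. There are at most $m/(2\ell)$ such buckets.

- **Case 2: $B$ has no complete summary at time $t$.** Suppose some probe $i\le t$ had $x_i\in B$ and $\operatorname{gap}(x_i)\le g$. Gaps only grow as the level falls, so $B$ would have been active from time $i$ to the end of the second pass. Then $t_B\le i\le t$, a contradiction.

  The corresponding set in (5) therefore has no probe, so it has fewer than $\ell$ elements. It follows that $B$ accounts for at most $\min\{\ell,n_B\}$ buckets, where $n_B$ is the number of distinct $g$-near observations in $B$.

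  Apply Lemma 5 with $h=\ell$ to all distinct observations, grouped by $g$-block. Fewer than $\ell$ of them are deep, because $\{i:F(P_{x_i})<\lambda\}$ has no probe. This case contributes at most $\sum_B\min\{\ell,n_B\}\le16\ell+48\ell\kappa$ buckets per scale.

- **Case 3: $B$ has a complete summary at time $t$.** There are at most $48\kappa$ such blocks per scale. For each of them, at most one bucket has $x\in B$ and $j\notin B$. If $j\in B$, then $\operatorname{gap}(j)\le g/4$, because $j$ was not killed.

  For $g\ge2$ we have $\operatorname{gap}(x)>g/2$, so $r(j)-r(x)>g/4$ by (1). By (4), $B$ accounts for $O((w(g)+\ell)/g)$ buckets. For $g=1$, the same bound holds because the observations $x(j)$ are distinct. This case contributes $\tilde O(\ell/\sigma)$ buckets.

There are $O(\log m)$ scales. The total space is $\tilde O(m/\ell+\ell/\sigma)=\tilde O(\sqrt{m/\sigma})$. ∎

**Many passes.** For $0\le k\le m$, let $q(k)$ be the smallest split of rank at least $k$. Given $s$ values of $k$, simultaneous binary searches find all $q(k)$ and $P_{q(k)}$ in $O(\log N)$ passes and $\tilde O(s)$ space. To *sweep* a set of integers means to process it this way, $s$ at a time.

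A *$g$-range* is an interval $[bw(g),(b+1)w(g))$ with $b$ an integer. We keep $\ell$ as in Algorithm 2.

> **Algorithm 3: A multi-pass algorithm with batch size $s$.**
>
> 1. Compute $T$. Set $R\leftarrow[0,m]$ and $\lambda\leftarrow\infty$.
> 2. For $g=\ell,\ell/2,\dots,1$, let $K_g$ be the set of multiples of $g$ in $R\cap[0,m]$, and do the following.
>    - Sweep $K_g$, updating the best split seen so far and its value $\lambda$ of $F$.
>    - Sweep $K_g$ again. Whenever $\operatorname{gap}_\lambda(q(k))\le g$, record the $g$-range containing $r(q(k))$.
>    - Replace $R$ by the union of the recorded ranges.
> 3. Return the best split seen.

*Proof of Theorem 1 (3).* Let $\Gamma_g=\{q(k):g\mid k,\ 0\le k\le m\}$. We show by induction that after stage $g$:

- (a) $\lambda=\min_{j\in\Gamma_g}F(P_j)$;
- (b) every split with $F(P_j)<\lambda$ has its rank in $R$.

Take a split $j$ that beats the value of $\lambda$ at the start of the stage, and let $k=g\lfloor r(j)/g\rfloor$. Its rank lies in the old $R$, whose intervals start at multiples of $g$. Hence $k\in K_g$, and
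$$k\le r(q(k))\le r(j)<k+g.$$
If $j\in\Gamma_g$, then $q(k)=j$, so the first sweep sees $j$. All splits seen so far belong to $\Gamma_g$, so (a) follows. If $j$ also beats the new $\lambda$, then $q(k)$ is $g$-near by (1). Since $g$ divides $w(g)$, the ranks of $q(k)$ and $j$ lie in the same $g$-range. This proves (b).

The set $\Gamma_1$ contains a split of every attainable rank, so the output is optimal.

By (a), no split of $\Gamma_g$ is deep. Apply Lemma 5 with $h=1$ to $\Gamma_g$, grouped by $g$-range. Each stage records at most $48\kappa$ distinct ranges, so $R$ takes $\tilde O(1)$ space. Moreover, $|K_\ell|\le1+m/\ell$, and $|K_g|\le48\kappa w(2g)/g=\tilde O(\ell/\sigma)$ for $g<\ell$.

The algorithm thus uses $\tilde O(s)$ space and at most $\Lambda(1+\sqrt{m/\sigma}/s)$ passes, for some $\Lambda=\tilde O(1)$. If $p\ge2\Lambda$, choose $s=\lceil2\Lambda\sqrt{m/\sigma}/p\rceil$. If $3\le p<2\Lambda$, use Algorithm 2. ∎

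## 3 Lower Bounds

All three bounds come from one construction. In this section, attribute values are numbered from 0.

**Streams whose optimum survives noise.** We say that $\varphi:\{0,\dots,n\}\to\mathbb Z$ has a *peak* at $j^\star$ if $\varphi(j^\star)=0$ and
$$\varphi(j)\le-\tfrac12\max\bigl\{1,\sqrt{\sigma|j-j^\star|}\bigr\}\qquad\text{for all }j\ne j^\star.$$
The next lemma turns a peak into an optimal split.

**Lemma 6.** *For each of the three losses and large $m$, there is $\tau=\Theta(\log m)$ such that the following holds for $n\le m/(120\tau)$. Let Alice, Bob, and Carol hold functions $\varphi_A,\varphi_B,\varphi_C:\{0,\dots,n\}\to\mathbb Z$. Suppose that each is bounded by $2n$ in absolute value and changes by at most 2 between consecutive arguments, and that $\varphi_A,\varphi_B$ vanish at $0$ and $n$.*

*Then the players can build three consecutive parts of a clean stream of length $m$ without communicating. If $\varphi_A+\varphi_B+\varphi_C$ has a peak at $j^\star$, then $j^\star$ is the unique optimal split of the noisy stream with probability at least $1-1/m$.*

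**The construction.** Let $n_0=\lfloor m/(720\tau)\rfloor=\Theta(m/\log m)$. Take positive integers $W,K,V$ with
$$WKV\le n_0,\qquad\sigma K\le V.\tag{6}$$
Divide the positions $1,\dots,n=6WKV$ into $WK$ consecutive *slots* of length $6V$. Group the slots into $W$ *windows* of $K$ consecutive slots each. For a position $j$, let $u\in[WK]$ be its slot and $z\in[6V]$ its place within that slot.

- Alice holds bits $a_{u,v}$ for $u\in[WK]$ and $v\in[V]$. She sets $\varphi_A(j)=1$ if $z=2V+2v-1+a_{u,v}$ for some $v$, and $\varphi_A(j)=0$ otherwise.
- Bob holds values $\alpha_u\in\{0,\dots,V\}$. He sets $\varphi_B(j)=0$ if $\alpha_u=0$, and otherwise
$$\varphi_B(j)=\max\{0,\ 2V-\operatorname{dist}(z,\{2V+2\alpha_u-1,\,2V+2\alpha_u\})\}.$$
- Carol holds bits $\beta_u$ and a window $c$. Writing $D(j)$ for the distance from $j$ to that window, she sets
$$\varphi_C(j)=\beta_u\max\{0,\ 2V-\operatorname{dist}(z,[2V+1,4V])\}-D(j)-(4V+1).$$

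At position 0, put $\varphi_A=\varphi_B=0$ and $\varphi_C=-D(0)-(4V+1)$. These functions meet the conditions of Lemma 6. Call a slot *shared* if $\alpha_u\ne0$ and $\beta_u=1$.

**Lemma 7.** *Suppose that exactly one slot $u$ is shared, and that it lies in window $c$. Then $\varphi=\varphi_A+\varphi_B+\varphi_C$ has a peak at place $2V+2\alpha_u-1+a_{u,\alpha_u}$ of slot $u$.*

*Proof.* At this position $j^\star$, we have $\varphi(j^\star)=1+2V+2V-(4V+1)=0$. Let $j\ne j^\star$ and $\Delta=|j-j^\star|$.

Suppose $j$ lies in slot $u$, so that $\Delta\le4V$. If $j$ is the other member of Bob's pair, then $\Delta=1$ and $\varphi(j)=-1$. Otherwise its distance $e$ from the pair is at least $\max\{1,\Delta-1\}$, and $\varphi(j)\le-\min\{e,2V\}\le-\Delta/2$. Both bounds suffice.

Outside slot $u$, no slot is shared, so $\varphi(j)\le-2V-D(j)$. Also $\Delta\le6KV+D(j)$, so (6) gives $\sqrt{\sigma\Delta}\le3V+D(j)$. The required inequality follows. ∎

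Each player can add the noise to their own part of the stream. They then simulate a streaming algorithm by passing its memory from Alice to Bob to Carol and back to Alice. On inputs satisfying Lemma 7, the output reveals both $u$ and $a_{u,\alpha_u}$ with probability at least $2/3-1/m\ge0.6$.

**One pass.** We use the following standard consequence of the chain rule and Pinsker's inequality. If $\Pi$ is a $b$-bit function of $k$ independent uniform bits, then a uniformly chosen one of these bits can be guessed from $\Pi$ and its index with probability at most
$$\tfrac12+\sqrt{b/(2k)}.\tag{7}$$

*Proof of Theorem 2 (1).* Take $K=V=1$ and $W=n_0$. Give Alice uniform bits. Choose a uniform slot $u$, let $\alpha$ and $\beta$ be its indicator vector, and let $c$ be its window. Fix the coins and the noise by averaging. Alice's single $s$-bit message then lets the others guess $a_{u,1}$ with probability at least $0.6$. By (7), $s=\Omega(n_0)$. ∎

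**Two passes.** When Bob first speaks, he does not know the window. Unless he sends $\Omega(WK)$ bits, Alice still faces $\Omega(KV)$ possible questions when she speaks again.

**Lemma 8.** *Consider a protocol in which the players act in the order Alice, Bob, Carol, Alice, Bob, Carol, and each message has $s$ bits and goes only to the next player. Suppose Carol outputs $a_{u,\alpha_u}$ with probability at least $0.6$ on every input satisfying Lemma 7. Then $s=\Omega(\min\{WK,KV\})$.*

*Proof.* Let $a$ be uniform. In the *background distribution*, the pairs $(\alpha_u,\beta_u)$ are independent. Each is $(0,1)$, $(0,0)$, or $(v,0)$ with $v$ uniform in $[V]$, and each of these three types has probability $1/3$.

Independently choose $(u^\star,v^\star)$ uniformly from $[WK]\times[V]$, and let $c$ be the window of $u^\star$. The distribution $\mathcal D_1$ overwrites the pair at $u^\star$ with $(v^\star,1)$. The distribution $\mathcal D_0$ overwrites it with $(0,1)$.

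Fix the protocol's randomness so that it succeeds with probability at least $0.6$ under $\mathcal D_1$. Let $\Pi_1$ be Alice's first message, $\Pi_2$ Bob's first message, and $\Pi_3$ Alice's second message. Both $\Pi_1$ and $\Pi_3$ are determined by
$$\Xi=(a,\Pi_2,\beta,u^\star,v^\star).$$

*Step 1: $\Xi$ has almost the same law under $\mathcal D_0$ and $\mathcal D_1$.* Fix $a$, so that $\Pi_2$ is a function of $\alpha$. In the background distribution, the $\alpha_u$ are independent given $\beta$. Hence $\sum_uI(\alpha_u;\Pi_2\mid\beta)\le s$.

For fixed $u$ and $\beta_{-u}$, let $Q_v$ be the law of $\Pi_2$ when $\alpha_u=v$ and the other coordinates follow the background distribution given $\beta_{-u}$. Let $\bar Q=\frac12Q_0+\frac12\mathbb E_{v\in[V]}Q_v$. Given $\beta_{-u}$ and $\beta_u=0$, the mutual information between $\alpha_u$ and $\Pi_2$ is
$$\iota=\tfrac12\mathrm{KL}(Q_0\|\bar Q)+\tfrac12\mathbb E_{v\in[V]}\mathrm{KL}(Q_v\|\bar Q).$$
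Since $\mathbb P(\beta_u=0)=2/3$, the average of $\iota$ over $u$ and $\beta_{-u}$ is at most $3s/(2WK)$. Pinsker's inequality and the triangle inequality give $\mathbb E_v\,\mathrm{TV}(Q_v,Q_0)\le\sqrt{2\iota}$.

The tuple $(a,\beta,u^\star,v^\star)$ has the same law under both distributions. Given this tuple, $\Pi_2$ has law $Q_{v^\star}$ under $\mathcal D_1$ and $Q_0$ under $\mathcal D_0$. By Jensen's inequality, the two laws of $\Xi$ are within total variation distance $\sqrt{3s/(WK)}$.

*Step 2: the output can be replaced by a guess determined by $\Xi$.* Under $\mathcal D_1$, condition on $(\alpha,\beta,u^\star,v^\star,\Pi_1,\Pi_3)$. This determines $\Pi_2$ and the output. The string $a$ is now uniform among the strings on which Alice sends $\Pi_1$ and then answers Carol's first message with $\Pi_3$. That set depends only on $(\Pi_1,\Pi_2,\Pi_3,\beta,c)$.

Guess the majority value of $a_{u^\star,v^\star}$ over this set. This guess is at least as accurate as the protocol's output, and its correctness is an event determined by $\Xi$.

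*Step 3: the guess is poor under $\mathcal D_0$.* Condition on $(\alpha,\beta,c)$, and let $k$ be the number of slots in window $c$ with $\beta_u=1$. All these slots have the pair $(0,1)$, so $u^\star$ is uniform among them. Thus $(u^\star,v^\star)$ is uniform over $kV$ indices and independent of $a$.

The pair $(\Pi_1,\Pi_3)$ is now a $2s$-bit function of $a$, and it determines $\Pi_2$. By (7), the guess has advantage at most $\sqrt{s/(kV)}$. Since $k\sim1+\mathrm{Bin}(K-1,1/3)$, we have $\mathbb E[1/k]\le3/K$.

The three steps give
$$0.6\le\frac12+\sqrt{\frac{3s}{KV}}+\sqrt{\frac{3s}{WK}},$$
which proves the lemma. ∎

*Proof of Theorem 2 (2).* Choose
$$V=\lceil(\sigma n_0)^{1/3}\rceil,\qquad K=\min\{\lfloor V/\sigma\rfloor,\lfloor n_0/V\rfloor\},\qquad W=\lfloor n_0/(KV)\rfloor .$$
Then (6) holds, $WK\ge n_0/(2V)$, and $KV\ge\frac12\min\{V^2/\sigma,n_0\}$. Because $\sigma m\ge1$, we have $V\le2(\sigma m)^{1/3}$ and $(m^2/\sigma)^{1/3}\le m$. So both $WK$ and $KV$ are $\Omega((m^2/\sigma)^{1/3}/\log m)$, and Lemma 8 gives the result. ∎

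**Any number of passes.** We reduce from set disjointness.

**Theorem 9 ([11, 16]).** *Two players hold subsets of $[K]$ with at most one common element. Deciding whether the sets intersect, with any constant error below $1/2$, requires $\Omega(K)$ bits of randomized communication.*

*Proof of Theorem 2 (3).* Take $W=1$, $V=\lceil\sqrt{\sigma n_0}\rceil$, and $K=\lfloor n_0/V\rfloor$. Then (6) holds. Since $V\le2\sqrt{\sigma m}$, we have $K=\Omega(\sqrt{m/\sigma}/\log m)$.

Let $\alpha,\beta\in\{0,1\}^K$ encode the two sets. Bob also plays Alice, with $a=0$. The players simulate the algorithm, and then use $O(\log m)$ more bits to check whether its output lies in a shared slot. They report an intersection only if it does.

They never err on disjoint sets, and they find a unique common element with probability at least $0.6$. By Theorem 9, $2ps+O(\log m)=\Omega(K)$. ∎

The same proof works without noise, taking $V=1$ and $K=n_0$, and then gives $s=\Omega(m/(p\log m))$. Noise is therefore necessary for the savings in Theorem 1.

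## A Omitted Proofs

*Proof of Lemma 4.* The function $F$ is concave. By homogeneity, it equals $\Phi(T)$ on the segment from $0$ to $T$. A concave homogeneous function is superadditive, so $F\le\Phi(T)$ everywhere.

If $T_1T_2=0$, then $F$ is constant on $\mathcal X$, and all the sets in the lemma are empty. Otherwise, rescale the axes so that $T=(1,1)$. Let $P'=(a',b')\in\mathcal X\cap U^+$. There is $P=(a,b)\in G^+$ with $b'\le b\le a\le a'$. Then $P$ lies in the triangle with vertices $P'$, $(b',b')$, and $(a',a')$. At the last two vertices, $F=\Phi(T)\ge F(P')$. Concavity gives $F(P')\le F(P)<\lambda$.

The case of $U^-$ is symmetric. The reverse inclusion is immediate. ∎

*Proof of Lemma 6.* Let $\tau=2\lceil C_0\ln m\rceil$ for a large constant $C_0$. We work with signed labels $2y_i-1$. All clean signed labels will be $\pm1$. Define $\rho(t)=1$ for misclassification and $\rho(t)=2\sqrt{t(1-t)}$ for the other two losses. On $[1/4,3/4]$, we have $\sqrt3/2\le\rho\le1$ and $|\rho'|\le1.2$.

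*The stream.* Carol places $2\lceil m/8\rceil$ points at value 0. Each player places $10\tau$ points at each of the values $1,\dots,n$. Carol places all remaining points at value $n+1$. The ranks are thus public, and $t_j=r(j)/m\in[1/4,3/4]$ for $0\le j\le n$. Let $b_j$ be an even integer nearest to $m\rho(t_j)/8$.

At value $j\in[n]$, player $X$ chooses labels with signed sum $\tau(\varphi_X(j)-\varphi_X(j-1))$, except that Carol adds $b_j-b_{j-1}$ to her sum. These sums are even and at most $10\tau$ in absolute value, so they are attainable.

At value 0, Carol uses the signed sum $b_0+\tau\varphi_C(0)$. She knows that the signed sum through value $n$ is $b_n+\tau\varphi_C(n)$. She chooses the labels at $n+1$ to make the total equal to $m\bmod2$. Both choices are possible, since each end has at least $m/4$ points and $\tau|\varphi_C|\le m/60$.

With $\varphi=\varphi_A+\varphi_B+\varphi_C$, the clean signed sum through any $j\le n$ is
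$$b_j+\tau\varphi(j)\ \ge\ \frac{\sqrt3\,m}{16}-1-\frac m{20}\ \ge\ \frac m{20}.$$

*The noise.* Let $S_j$ be the noisy signed sum through $j$, let $S=S_{n+1}$, and let $\xi_j=S_j-\mathbb ES_j$. Noise multiplies the expectation of each signed label by $1-\sigma$. The centered labels are independent, bounded by 2, and have variance at most $2\sigma$. Apply Bernstein's inequality and a union bound over intervals of values. With probability at least $1-1/m$, every interval containing $k$ points has centered sum at most
$$\eta(k)=C_1\bigl(\sqrt{\sigma k\ln m}+\ln m\bigr)$$
in absolute value, for an absolute constant $C_1$. Assume this. Then $|S|=o(m)$, and $S_j\ge m/50$ for $0\le j\le n$.

*The losses.* For misclassification,
$$mL(j)=\tfrac12\bigl(m-\max\{|S|,|2S_j-S|\}\bigr).$$
For Gini and squared error, the improvement of $j\le n$ over the trivial split is a fixed positive multiple of $(S_j-t_jS)^2/(t_j(1-t_j))$. In all cases, the splits $0,\dots,n$ strictly beat the trivial splits $j>n$. The optimal splits are exactly the maximizers of
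$$\Psi(j)=\frac{S_j-\gamma(t_j)S}{\rho(t_j)},\qquad0\le j\le n,$$
where $\gamma(t)=1/2$ for misclassification and $\gamma(t)=t$ otherwise. Substituting the expectations gives
$$\Psi(j)=\frac{(1-\sigma)m}8+\frac{(1-\sigma)\tau\varphi(j)}{\rho(t_j)}+E_j,\qquad E_j=\frac{\xi_j-\gamma(t_j)\xi_{n+1}}{\rho(t_j)}+O(1).$$

Suppose $\varphi$ has a peak at $j^\star$, and take $j\ne j^\star$. Put $k=30\tau|j-j^\star|\le m$ and $\omega=\max\{1,\sqrt{\sigma|j-j^\star|}\}$. The middle term of $\Psi$ is zero at $j^\star$ and at most $-\tau\omega/4$ at $j$. The functions $1/\rho$ and $\gamma/\rho$ are bounded and Lipschitz on $[1/4,3/4]$, so
$$|E_j-E_{j^\star}|=O\Bigl(\eta(k)+\frac km\eta(m)+1\Bigr)=O(\eta(k))=O\bigl(\omega\sqrt{\tau\ln m}\bigr).$$
The implied constants do not depend on $C_0$. For large $C_0$, this is less than $\tau\omega/4$. Hence $\Psi(j)<\Psi(j^\star)$. ∎
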